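# Fair Relief of Anesthesiologists with Few Handoffs under Changing Rosters and Unknown Relief Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relief orders are meant to even out anesthesiologists' workload over many days, but enforcing them in real time causes handoffs. We determine how many handoffs long-run balance requires in the worst case. In our model, $n$ interchangeable anesthesiologists work on changing rosters, and each duty ends at an unknown time in a window of unit length. Rosters and end times are arbitrary, but do not depend on the policy's random choices. The policy may make, in expectation, $\eta\le 1$ exchanges of duties per rostered anesthesiologist and day. We prove that the optimal expected imbalance of an anesthesiologist over $D$ days is $\Theta(\min\{1/\eta,\sqrt D\})$, with absolute constants. One policy keeps every imbalance within $O(1/\eta)$ plus a term with Gaussian tails, uniformly in the staff size, roster size and horizon. For rosters of bounded size and $D\ge\max\{n,\eta^{-2}\}$, the optimal largest imbalance over all anesthesiologists and days is $\Theta(1/\eta+\min\{n,(\log D)^{1/3}\})$. We do not claim that these policies are computationally efficient. We also give a linear-time policy with expected imbalance $O(1/\eta+\sqrt{\log(nD)})$.

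**Keywords:** OR in health services; Anesthesiologist scheduling; Relief order; Handoffs; Online discrepancy

## 1 Introduction

Late working days contribute to burnout among anesthesiologists (Afonso et al. 2024), and many departments share them out by means of a *relief order*, which fixes the sequence in which the day's staff go home (Wax and McCormick 2017). Operating rooms (ORs) do not close in that sequence. When the anesthesiologist who becomes free is not next in line, the order can be honored promptly only by transferring a colleague's patients. Such handoffs are associated with worse patient outcomes (Boet et al. 2020).

Sinha et al. (2026) optimize relief times, handoffs and under-staffing for a single day. Their model, SASH, takes the relief order as an input, although the purpose of the order is balance across days. Two questions therefore remain. How well can any rule for choosing orders balance cumulative workload, when the roster changes and nobody knows how late the day will run? And how many handoffs does that balance require?

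Two natural policies lie at opposite extremes. Enforcing an announced order can cost almost one handoff per relief. Assigning ORs at random and letting people leave when their own ORs close costs none, but imbalance then grows like the square root of the number of days.

We determine the trade-off between these extremes for interchangeable anesthesiologists, assuming that rosters and surgery durations do not react to the policy's random choices. Measure workload in units of the window within which reliefs occur. For $B$ above an absolute constant, an expected imbalance of at most $B$ can be maintained forever by intervening in a fraction $O(1/B)$ of the reliefs. In the worst case, a fraction $\Omega(1/B)$ is necessary. The constants do not depend on the size of the department or on how rosters overlap. For bounded rosters, we also determine the order of the largest imbalance that must ever be tolerated.

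Section 2 discusses earlier work, and Section 3 gives the model and the main theorems. Section 4 solves a balancing problem on pairs, from which Section 5 builds the relief policies. Section 6 proves the lower bounds, and Section 7 concludes. Three longer proofs are in Appendix A.

## 2 Literature Review

Section 2.1 covers equity in provider scheduling, Section 2.2 covers online balancing, and Section 2.3 lists our contributions.

### 2.1 Equity in Anesthesiologist Scheduling

Wax and McCormick (2017) and Bhutiani et al. (2018) describe decision support tools for equitable relief. Fügener et al. (2015) and Sun et al. (2023) incorporate fairness into optimization models for duties and shifts. In SASH (Sinha et al. 2026), relief times are first-stage decisions that must respect a given order. In contrast, we let relief occur when work actually ends, treat the order as a decision, and follow the workload over an unbounded number of days. We know of no earlier bounds relating long-run imbalance to handoffs.

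### 2.2 Online Balancing

With rosters of size two, relief times $0$ and $1$, and free handoffs, our problem is the pairwise carpool problem of Fagin and Williams (1983) and Ajtai et al. (1998). The latter introduced the cube-root lower bound that we use. Bansal et al. (2026) prove cube-root upper bounds in deterministic and stochastic versions, and Lei (2026) studies the version with an oblivious adversary. We claim no novelty for this special case.

Online vector balancing assigns a sign to each arriving vector. Alweiss et al. (2021) do this with a linear restoring drift, and Liu et al. (2022) introduce walks that preserve a Gaussian law. Kulkarni et al. (2024), building on Banaszczyk (1998), keep every partial sum subgaussian with an absolute constant. Aden-Ali (2026) achieves this in linear time by coupling Metropolis walks, and Altschuler and Tikhomirov (2026) use compactly supported versions of these walks. Gaussian domination in convex order is studied by Hua et al. (2026) and Ercan (2026).

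Balancing with few interventions appears in online thinning (Dwivedi et al. 2019). Closest to our budget constraint, Smirnov and Vershynin (2026a, 2026b) confine a walk to a bounded set by discarding few steps, and balance vectors by changing few random signs.

These sign-selection algorithms see a vector before they sign it. A relief policy must instead produce a permutation, and the effect of each choice depends on end times that have not yet occurred.

### 2.3 Contributions

Within the model of Section 3, this paper contributes:

i. The optimal trade-off between handoffs and expected imbalance, up to absolute constants, for all staff sizes, roster sizes and horizons.

ii. A rule for announcing relief orders that keeps the workload vector dominated by a fixed Gaussian, without knowledge of the day's relief times.

iii. The optimal order of the largest imbalance for bounded rosters and long horizons. The effects of the handoff budget and of the horizon add, rather than multiply.

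iv. An elementary policy whose expected imbalance is of optimal order up to an additive $O(\sqrt{\log(nD)})$.

## 3 Model Formulation

Let $I=\{1,\dots,n\}$ be the set of anesthesiologists. On the morning of day $d$, a roster $S_d\subseteq I$ of size $m_d$ is revealed, where $1\le m_d\le m$ and $2\le m\le n$. There are $m_d$ *duties*. A duty is a set of at most $k$ ORs, and it ends when the last of them closes. Anyone on the roster can hold any duty.

Time is scaled so that all duties end in $[0,1]$. An end time becomes known only when it occurs, and ties are processed one at a time in a fixed order. Let $r_{d,1}\le\dots\le r_{d,m_d}$ be the sorted end times and $\bar r_d$ their mean.

A *policy* starts each day by assigning one anesthesiologist to each duty. When a duty ends, it relieves one anesthesiologist. This is either the holder of that duty, or a colleague whose duty the holder takes over. The second option is an *exchange*, and it causes at most $k$ handoffs. Thus no OR is under-staffed and nobody stays without a duty.

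The *imbalance* of anesthesiologist $i$ after day $d$ is

$$W_i(d)=\sum_{t\le d:\ i\in S_t}\big(\text{relief time of } i \text{ on day } t-\bar r_t\big).$$

An *instance* is a sequence of rosters and duty end times, fixed in advance and unknown to the policy. Scenario-based durations, with any correlations, are covered by conditioning on the scenario.

**Definition 1.** *A randomized policy has rate $\eta\in(0,1]$ if, on every instance and every day $d$, its expected number of exchanges is at most $\eta m_d$.*

A policy that announces an order each morning and enforces it has rate $1$. This bound is nearly attained.

**Example 1.** *Suppose that $m$ end times are distinct, exchangeable and independent of the past. An announced order prescribes who must hold each duty as it ends. This bijection differs from the initial assignment by a uniformly random permutation, and an exchange is a transposition. The expected number of exchanges is therefore at least $m-\sum_{j=1}^m1/j$, which exceeds $10$ for $m=14$.*

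Write $\gamma_\sigma$ for the law $N(0,\sigma^2\mathbf I)$ on $\mathbb R^n$ and for its density. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Definition 2.** *A random vector $\mathbf w$ is dominated by $\gamma_\sigma$, written $\mathbf w\preceq\gamma_\sigma$, if $\mathbb Ef(\mathbf w)\le\int f\,d\gamma_\sigma$ for every convex $f:\mathbb R^n\to\mathbb R$.*

A fixed convex combination of dominated vectors is dominated, whatever their joint law.

**Theorem 1.** *For every $n$ and $\eta\in(0,1]$, there is a policy of rate $\eta$ such that, on every instance and every day,*

$$\mathbf W(d)=\mathbf U(d)+\mathbf V(d),\qquad \|\mathbf U(d)\|_\infty\le C/\eta,\qquad \mathbf V(d)\preceq\gamma_C .$$

*In particular, $\mathbb P\{|W_i(d)|>C(1/\eta+x)\}\le2e^{-x^2/2}$ for all $i$, $d$ and $x\ge0$. For $\eta=1$, the policy can announce its order each morning.*

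**Theorem 2.** *Let $L=\lceil\log_2m\rceil$. There is a policy of rate $\eta$ such that, on every instance with rosters of size at most $m$, and for all $i$, $d$ and $x\ge0$,*

$$\mathbb P\{|W_i(d)|>C(L^{3/2}/\eta+Lx)\}\le2e^{-x^3}.$$

*This probability is zero for $x\ge n$.*

To state optimality, fix $n,m,D,\eta$. Let $A^*$ be the infimum, over policies of rate $\eta$, of the worst-case value of $\max_{i,\,d\le D}\mathbb E|W_i(d)|$. Let $B^*$ be the infimum of all $B$ for which some policy of rate $\eta$ achieves $\max_{i,\,d\le D}|W_i(d)|\le B$ with probability at least $1/2$ on every instance.

**Theorem 3.** *(a) We have $c\min\{1/\eta,\sqrt D\}\le A^*\le C\min\{1/\eta,\sqrt D\}$.*

*(b) Suppose that $D\ge\max\{n,\eta^{-2}\}$, and put $\Gamma=1/\eta+\min\{n,(\ln D)^{1/3}\}$. Then*

$$c\,\Gamma\ \le\ B^*\ \le\ C\min\big\{L^{3/2}\,\Gamma,\ \ 1/\eta+\sqrt{\ln D}\big\}.$$

Part (b) is tight when $m$ is bounded. It is also tight, for every $m$, when $\eta\le(\ln D)^{-1/2}$.

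## 4 Balancing Pairs with Hidden Weights

A *request* is a set of disjoint ordered pairs $e=(i,j)$ from $I$. Put $\mathbf v_e=\mathbf 1_i-\mathbf 1_j$, where $\mathbf 1_i$ is a unit vector. A *balancer* answers a request with signs $s_e\in\{-1,1\}$, and only afterwards sees weights $a_e\in[0,1]$. Its state is $\sum a_es_e\mathbf v_e$, summed over all requests so far. In this section, requests and weights form a fixed sequence.

Our balancers have two stages with independent randomness. The *filter* chooses $y_e\in\{-1,1\}\cup[-3/4,3/4]$, and if $y_e$ is a sign then $s_e=y_e$. The *finisher* receives the other pairs and chooses $\xi_e=s_e-y_e\in\{\alpha_e,-\beta_e\}$, where $\alpha_e=1-y_e$ and $\beta_e=1+y_e$. Thus

$$\alpha_e+\beta_e=2,\qquad \alpha_e,\beta_e\in[1/4,7/4].\tag{1}$$

The state splits into the filter's part $\mathbf u=\sum a_ey_e\mathbf v_e$ and the finisher's part $\mathbf w=\sum a_e\xi_e\mathbf v_e$. Conditional on the filter's randomness, the finisher also faces a fixed sequence.

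To handle unseen weights, we represent the state as the conditional mean of a hidden stationary vector. The next lemma extracts a two-valued answer from a step of that vector without revealing its position.

**Lemma 1.** *Let $\alpha,\beta$ satisfy (1), let $\nu$ be a probability measure, and let $A_\pm\ge0$ be functions with $A_++A_-\le2$. Put $p=\frac12\big(\beta+\int(A_+-A_-)\,d\nu\big)$, and suppose that*

$$0<p\le 9/10,\qquad \int\min\{20,A_+/p\}\,d\nu\ge\alpha.\tag{2}$$

*Then there are random variables $\mathbf X\sim\nu$, $J\in\{-20,0,20\}$ and $\xi\in\{\alpha,-\beta\}$ such that $\xi$ is independent of $\mathbf X$ and*

$$\mathbb P\{J=\pm20\mid\mathbf X\}=A_\pm(\mathbf X)/20,\qquad \mathbb E[J\mid\xi]=\xi.\tag{3}$$

*Proof.* By (2), there is a function $0\le h\le\min\{1,A_+/(20p)\}$ with $\int h\,d\nu=\alpha/20$. Let $\xi=\alpha$ with probability $p$, independently of $\mathbf X$. If $\xi=\alpha$, set $J=20$ with probability $h(\mathbf X)$, and $J=0$ otherwise. If $\xi=-\beta$, set $J=20$ and $J=-20$ with probabilities

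$$\frac{A_+(\mathbf X)/20-p\,h(\mathbf X)}{1-p}\qquad\text{and}\qquad\frac{A_-(\mathbf X)}{20(1-p)},$$

and $J=0$ otherwise. These probabilities are nonnegative and sum to at most $1$. The first identity in (3) holds, and $\mathbb E[J\mid\xi=\alpha]=\alpha$. Since $\mathbb EJ=2p-\beta=\mathbb E\xi$, we also have $\mathbb E[J\mid\xi=-\beta]=-\beta$. □

We use the lemma in the following *hidden update*. Let $\mathbf X$ have a product density $\mu$. Let $\nu$ be its conditional law given some observed information $\mathcal H$, and suppose that the current state is $\mathbb E[\mathbf X\mid\mathcal H]$. For each pair $e$ of a request, take functions $A^e_\pm$ of the two coordinates in $e$ that satisfy

$$\mu(\mathbf x)A^e_+(\mathbf x)=\mu(\mathbf x+20\mathbf v_e)A^e_-(\mathbf x+20\mathbf v_e).\tag{4}$$

Given $\mathcal H$, draw the answers $\xi_e$ independently of each other and of $\mathbf X$. Then draw each $J_e$ independently from a law depending on $(\mathcal H,\mathbf X,\xi_e)$, so that (3) holds given $\mathcal H$. When the weights arrive, draw independent Bernoulli variables $\chi_e$ with means $a_e$, and put $\mathbf X'=\mathbf X+\sum_e\chi_eJ_e\mathbf v_e$.

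Given $\mathbf X$, the pairs move independently. They use disjoint coordinates, and each move is reversible by (4). Hence

$$\mathbf X'\sim\mu,\qquad \mathbb E[\mathbf X'\mid\mathcal H,(\xi_e)_e]=\mathbb E[\mathbf X\mid\mathcal H]+\sum_ea_e\xi_e\mathbf v_e.\tag{5}$$

The answers require knowledge of $\nu$, but not of $\mathbf X$ or of the weights.

Our filter applies this update to a bounded Metropolis walk, following the approach of Smirnov and Vershynin (2026a) to known vectors.

**Proposition 1.** *For every $B>0$, there is a filter that keeps $\|\mathbf u\|_\infty\le B$ and has the following property. Each requested pair $e$ has a number $R_e\ge0$, determined by $e$ and the filter's history before the request, with $\mathbb ER_e^2\le C/B^2$. If $R_e\le1/8$, then $y_e$ is a sign, drawn with fresh randomness, whose mean has absolute value at most $R_e$.*

*Proof.* Let $\mu=\psi^2$, where $\psi(\mathbf x)=\prod_iB^{-1/2}\cos(\pi x_i/2B)$ on $[-B,B]^n$ and $\psi=0$ elsewhere. Start with $\mathbf X\sim\mu$, and let $\mathcal H$ consist of the earlier answers. For a pair $e$, define

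$$R_\pm(\mathbf x)=\Big(1-\frac{\mu(\mathbf x\pm20\mathbf v_e)}{\mu(\mathbf x)}\Big)^+,\qquad A_\pm=\tfrac34(1-R_\pm),\qquad R_e=\max_\pm\int R_\pm\,d\nu .$$

Then (4) holds, and the drift $b=\int(A_+-A_-)\,d\nu$ satisfies $|b|\le\frac34R_e\le\frac34$.

If $R_e\le1/8$, take $\alpha=\beta=1$. Then $29/64\le p\le35/64$ and $\int A_+\,d\nu\ge42/64$, so (2) holds. Lemma 1 supplies a sign $y_e$ with mean $b$. If $R_e>1/8$, give the constant answer $y_e=b$, for which (3) is immediate. By (5), $\mathbf u$ is always a conditional mean of a vector in $[-B,B]^n$.

Since $\mathbb E\nu=\mu$, Jensen's inequality gives $\mathbb ER_e^2\le\sum_\pm\int R_\pm^2\,d\mu$. Using $(1-t^2)^+\le2(1-t)^+$ for $t\ge0$, we obtain

$$\int R_\pm^2\,d\mu\le4\int\big(\psi(\mathbf x\pm20\mathbf v_e)-\psi(\mathbf x)\big)^2d\mathbf x\le1600\int(\partial_{\mathbf v_e}\psi)^2\,d\mathbf x=\frac{800\pi^2}{B^2}.\qquad\square$$

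The pairs left undecided by the filter are rare, but their effect could still accumulate. Either of the following finishers prevents this.

**Proposition 2.** *There is a finisher that keeps $\mathbf w\preceq\gamma_C$ after every request.*

The proof, in Appendix A, rebuilds the hidden Gaussian vector before each request so that its conditional law is concentrated. This ensures that Lemma 1 always applies.

**Proposition 3.** *Suppose that each request comes partitioned into blocks, that the hidden weight is constant on each block, and that the block weights sum to at most $1$. Then there is a finisher for which $\mathbb E\exp(|w_i/C|^3)\le2$ and $|w_i|\le Cn$, for every $i$ and after every request.*

This proof, also in Appendix A, has two parts. Gaussian domination can be maintained while acting greedily on every pair with a large gap, and these two properties together force cubic tails.

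## 5 Relief Policies

### 5.1 From Pairs to Relief Orders

We generate the order of day $d$ by repeated halving. A *group* consists of $g$ anesthesiologists and $g$ positions $p_1<\dots<p_g$ in the order. Initially there is one group, containing the roster and all positions.

At levels $\ell=\lceil\log_2m_d\rceil,\dots,1$, we split every group with $g\ge2$ into an early group of size $h=\lfloor g/2\rfloor$ and a late group of size $g-h$. By induction, $2^{\ell-1}\le g\le2^\ell$ at level $\ell$, and the final groups are singletons. Let $\Delta$ be the mean relief time of the late positions minus that of the early positions. We use one of two splitting rules throughout.

*Alternating rule.* The early positions are $p_1,p_3,\dots,p_{2h-1}$. The mean over $p_2,p_4,\dots,p_{2h}$ exceeds the early mean by an amount in $[0,1/h]$. If $g$ is odd, including $p_g$ raises it by an amount in $[0,1/(h+1)]$. Hence $0\le\Delta\le6/g\le\omega_\ell:=12\cdot2^{-\ell}$.

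*Consecutive rule.* The early positions are $p_1,\dots,p_h$. The groups of a level occupy disjoint intervals of positions, so their values of $\Delta$ are nonnegative and sum to at most $\omega_\ell:=1$.

We select the late members by binary rounding, as in Lovász et al. (1986). Give each member $i$ a value $z_i$ by rounding $(g-h)/g$ up or down to a multiple of $2^{-d}$, keeping the group total equal to $g-h$. Then, for $b=d,\dots,1$:

1. In each group, pair the members for whom $2^bz_i$ is odd. Their number is even, because the group total is an integer.
2. Send all pairs of this level, as one request, to a balancer with index $(\ell,b)$.
3. Add $2^{-b}s_e\mathbf v_e$ to $\mathbf z$ for each pair $e$.

At the end $z_i\in\{0,1\}$, and the members with $z_i=1$ are late. Each initial rounding and each pairing, including the orientation of the pairs, follows a fresh uniformly random ranking of the roster. In the evening, each pair receives the weight $\Delta/\omega_\ell$ of its group.

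The balancers persist from day to day and have independent randomness. Balancer $(\ell,b)$ uses the filter of Proposition 1 with radius $B_{\ell,b}$, and its state is $\mathbf u^{\ell,b}+\mathbf w^{\ell,b}$.

The requests and weights of balancer $(\ell,b)$ depend only on the instance, the rankings, and the balancers $(\ell',b')$ with $\ell'>\ell$, or with $\ell'=\ell$ and $b'>b$. This precedence is the same on all days, and only finitely many balancers have been used by any given day. The input of each balancer is therefore independent of its own randomness, so Propositions 1–3 apply conditionally on that input.

Let $P_d$ be the conditional law of the order of day $d$, given all variables of the construction from earlier days. Let $Q_d$ be the uniform law on orders of $S_d$, and write $\mathrm{KL}$ for relative entropy.

**Proposition 4.** *The orders generated in this way satisfy*

$$\Big\|\mathbf W(d)-\sum_{\ell,b}\omega_\ell2^{-b}\big(\mathbf u^{\ell,b}+\mathbf w^{\ell,b}\big)\Big\|_\infty\le\sum_\ell\omega_\ell,\tag{6}$$

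$$\mathbb E\,\mathrm{KL}(P_d\|Q_d)\le Cm_d\sum_{\ell,b}B_{\ell,b}^{-2}.\tag{7}$$

*Proof.* A split changes the mean relief time of the group containing $i$ by $\Delta\,(z_i-(g-h)/g)$, where $z_i$ is the final value. Summed over the levels, these changes equal the relief time of $i$ minus $\bar r_d$. The signed rounding steps give the sum in (6). The initial rounding contributes at most $2^{-d}\omega_\ell$ at level $\ell$ on day $d$, and summing over days proves (6).

For (7), consider the day's transcript of rankings and signs. If all signs were independent and fair, the order would be uniform by symmetry. In the actual process, condition on earlier days and on the transcript preceding $s_e$. The mean of $s_e$ then has absolute value at most $8R_e$. This follows from Proposition 1 if $R_e\le1/8$, and is trivial otherwise.

A sign with mean $t$ has relative entropy at most $t^2$ with respect to a fair sign. The chain rule and the data processing inequality therefore give $\mathbb E\,\mathrm{KL}(P_d\|Q_d)\le64\,\mathbb E\sum_eR_e^2$. Each balancer receives at most $m_d/2$ pairs, which proves (7). □

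### 5.2 Carrying Out a Random Order with Few Exchanges

Drawing the order in the morning would incur the cost in Example 1. We instead generate it while the duties end, using the sequential coupling of Marton (1986).

**Proposition 5.** *Let $P$ be any law on orders of $S_d$. There is a real-time procedure whose relief order has law $P$ and whose expected number of exchanges is at most $\sqrt{m_d\,\mathrm{KL}(P\|Q_d)/2}$, for every fixed choice of end times.*

*Proof.* Assign the roster to the duties uniformly at random. We maintain the invariant that, given the sequence of people relieved so far, the assignment of the remaining people to the remaining duties is uniform.

When a duty ends, its holder $j$ is thus uniform among those remaining. Using a maximal coupling, draw $i$ from the conditional law under $P$ of the next person to leave. Relieve $i$, making an exchange if $i\ne j$. The probability of an exchange is the total variation distance between the two conditional laws.

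The draw uses only $j$, the earlier reliefs and fresh randomness. Given these, the assignment of the other duties is still uniform, and replacing $i$ by $j$ preserves uniformity. The invariant follows, and the order has law $P$.

By Pinsker's inequality, each total variation distance is at most the square root of half the corresponding conditional relative entropy. The Cauchy–Schwarz inequality and the chain rule complete the proof. □

Our policy applies Proposition 5 to $P_d$. In the evening, it samples the day's internal variables from their conditional law given the realized order, and updates the balancers. The orders and balancer states then have the same joint law as in Section 5.1. By (7) and Jensen's inequality, the policy has rate $\eta$ whenever

$$\sum_{\ell,b}B_{\ell,b}^{-2}\le B^{-2},\qquad B=C_0/\eta,\tag{8}$$

where $C_0$ is a sufficiently large absolute constant.

*Proof of Theorem 1.* Use the alternating rule, the finisher of Proposition 2, and $B_{\ell,b}=2^{(\ell+b)/2}B$. Then (8) holds. Put $\mathbf V=\sum\omega_\ell2^{-b}\mathbf w^{\ell,b}$ and $\mathbf U=\mathbf W-\mathbf V$. By (6),

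$$\|\mathbf U\|_\infty\le12+12B\Big(\sum_{j\ge1}2^{-j/2}\Big)^2\le C/\eta .$$

The vector $\mathbf V/12$ is a convex combination of dominated vectors and zero, so $\mathbf V\preceq\gamma_C$. The tail bound follows by applying domination to exponential functions. For $\eta=1$, the order can simply be drawn in the morning. □

*Proof of Theorem 2.* Use the consecutive rule and $B_{\ell,b}=L^{1/2}2^{b/2}B$ for $\ell\le L$. Then (8) holds. With the groups as blocks, the requests satisfy the hypothesis of Proposition 3, and we use that finisher. Define $\mathbf U$ and $\mathbf V$ as before. Now $\|\mathbf U\|_\infty\le L+3L^{3/2}B$, and $\mathbf V/L$ is a convex combination of finisher states and zero. Hence $\mathbb E\exp(|V_i/(CL)|^3)\le2$ and $|V_i|\le CLn$. Markov's inequality completes the proof. □

### 5.3 An Elementary Policy

The policies above manipulate high-dimensional probability laws. The following one needs only the running totals and $O(m_d)$ operations per day. It adapts the linear drift of Alweiss et al. (2021).

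Fix a horizon $D$ and put $\tau=10/\eta^2+80\ln(8nD^2/\eta)$. Each morning, assign the duties uniformly at random. Independently, pair the duties uniformly at random, leaving one out if $m_d$ is odd. When the first duty of a pair ends, let $i$ be its holder and $j$ the holder of the other duty. Relieve $j$ with probability

$$\min\{1,\ (W_j(d-1)-W_i(d-1))^+/\tau\},$$

and relieve $i$ otherwise. Make no other exchanges.

**Proposition 6.** *On the first $D$ days, this policy has rate $\eta$ and $\mathbb E|W_i(d)|\le C\big(1/\eta+\sqrt{\ln(nD)}\big)$. With probability at least $3/4$, all imbalances on these days are at most $C\big(\sqrt{\ln(nD)}/\eta+\ln(nD)\big)$ in absolute value.*

The proof is in Appendix A.

## 6 Lower Bounds

**Proposition 7.** *Both $A^*$ and $B^*$ are at least $c\min\{1/\eta,\sqrt D\}$. This remains true for a fixed roster of any even size $m'\le m$, with a budget only on the expected total number of exchanges, and with all end times disclosed right after the morning assignment.*

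*Proof.* Each day, let a uniformly random half of the duties end at time $0$ and the others at time $1$. Since $|W_i(1)|=1/2$ for everyone on the roster, both quantities are at least $1/2$.

Choose $c_0>0$ so that, for every odd $t$, a sum of $t$ independent fair $\pm1/2$ variables has absolute value at least $c_0\sqrt t$ with probability at least $3/4$. Such a constant exists by the central limit theorem. Let $t$ be the largest odd integer not exceeding $\min\{D,(c_0/(64\eta))^2\}$. If there is no such positive integer, the bound $1/2$ suffices.

The horizon contains at least $D/(2t)$ disjoint windows of $t$ days. The expected number of exchanges is at most $\eta m'D$, and each involves two people. Hence some person $i$ takes part in at most $4\eta t$ exchanges, in expectation, during some window.

The end times of the duties initially assigned to $i$, minus $1/2$, are independent fair $\pm1/2$ variables. The actual relief time of $i$ differs from that end time only on days when $i$ takes part in an exchange, and then by at most $1$. By Markov's inequality, with probability at least $5/8$ the change in $W_i$ across the window has absolute value at least

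$$c_0\sqrt t-32\eta t\ \ge\ c_0\sqrt t/2 .$$

On this event, $|W_i|\ge c_0\sqrt t/4$ at one end of the window. Averaging over the random instance gives both claims. □

The next bound is the argument of Ajtai et al. (1998), included for completeness.

**Proposition 8.** *For every $\eta$, we have $B^*\ge c\min\{n,(\ln D)^{1/3}\}$.*

*Proof.* Take an integer $b\ge1$ and a set of $q=2b+2\le n$ people. Use rosters of two of these people and end times $0$ and $1$, so that the numbers $y_i=2W_i$ are integers.

While all $|y_i|\le b$, two of them are equal, and rostering those two raises $\sum y_i^2$ by $2$. An adaptive adversary can therefore force some $|y_i|>b$ within $t=qb^2$ days, from any state.

Divide the horizon into windows of $t$ days. In each window, independently guess the initial state in $\{-b,\dots,b\}^q$ and the $t$ outcomes, and present the rosters that the adaptive adversary would choose under that guess. Condition on the policy's randomness and on the earlier windows. If the bound $b$ has not yet been exceeded, the guess is correct with probability at least $(2b+1)^{-q}2^{-t}\ge e^{-Cb^3}$.

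Thus, if $\lfloor D/t\rfloor\ge e^{Cb^3}$, some $|W_i|$ exceeds $b/2$ with probability at least $1-1/e$. By averaging, the same holds on some fixed instance. We can take $b=\lfloor c\min\{n,(\ln D)^{1/3}\}\rfloor$. If this is zero, use $B^*\ge1/2$. □

*Proof of Theorem 3.* The lower bounds follow from Propositions 7 and 8. Theorem 1 gives $A^*\le C/\eta$. Uniform assignment without exchanges gives independent centered increments in $[-1,1]$, so $A^*\le\sqrt D$. The upper bounds in (b) follow from Theorems 1 and 2 and a union bound over the $nD\le D^2$ pairs $(i,d)$. □

## 7 Conclusion

For interchangeable anesthesiologists, and rosters and end times that do not react to the policy's random choices, the optimal long-run expected imbalance is inversely proportional to the exchange rate. Changing rosters, unknown relief times and a large staff affect this relation only through an absolute constant. Enforcing a daily order can require an exchange at almost every relief. A department that accepts a bounded balance carried between days needs far fewer, although it then gives up announcing the order in advance.

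Our results are worst-case guarantees, and their constants are large. We have not tested the policies on hospital data, and good duration forecasts may allow fewer handoffs. Two mathematical questions remain open. One is whether Theorems 1 and 2 can be attained in polynomial time. The other is whether the factor depending on $m$ in Theorem 3(b) can be removed.

## Appendix A: Proofs of Propositions

On a fixed input sequence, a finisher's state takes finitely many values. Its law is determined by the past input, so the finisher may use that law when it answers.

**Proof of Proposition 2.**

*Step 1: a coupling with concentrated conditional laws.* Let $\mathbf w\preceq\gamma_{\sigma'}$ take finitely many values $\mathbf w_j$, with probabilities $\pi_j>0$, and let $\sigma>\sigma'$. We construct $\mathbf X\sim\gamma_\sigma$ such that $\mathbb E[\mathbf X\mid\mathbf w]=\mathbf w$ and each conditional density is $\gamma_\sigma$ times a log-concave function. The idea of using such a coupling comes from Hua et al. (2026).

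For affine functions $\phi_j$ on $\mathbb R^n$, define

$$\Phi(\phi)=\int\ln\Big(\sum_j\pi_je^{\phi_j}\Big)d\gamma_\sigma-\sum_j\pi_j\phi_j(\mathbf w_j).$$

Domination implies $\mathbb E\mathbf w=0$, so $\Phi$ is unchanged when one affine function is added to every $\phi_j$. With $f=\max_j\phi_j$, we have $\Phi\ge\Phi_\infty+\ln\min_j\pi_j$, where

$$\Phi_\infty(\phi):=\int f\,d\gamma_\sigma-\sum_j\pi_j\phi_j(\mathbf w_j)\ \ge\ \int f\,d\gamma_\sigma-\int f\,d\gamma_{\sigma'}.$$

By strict Jensen, the last difference is positive unless $f$ is affine. If $f$ is affine, all $\phi_j$ have the same slope, and $\Phi_\infty=\max_j\phi_j(0)-\sum_j\pi_j\phi_j(0)$. Thus $\Phi_\infty>0$ unless all $\phi_j$ coincide.

Since $\Phi_\infty$ is continuous and positively homogeneous, $\Phi$ is coercive on the subspace $\sum_j\pi_j\phi_j=0$. It therefore has a global minimizer. At this minimizer, put $q_j=\pi_je^{\phi_j}/\sum_l\pi_le^{\phi_l}$. The first-order conditions are

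$$\int q_j\,d\gamma_\sigma=\pi_j,\qquad\int\mathbf x\,q_j(\mathbf x)\,d\gamma_\sigma=\pi_j\mathbf w_j .$$

The $q_j$ are log-concave and sum to $1$, so the conditional densities $q_j\gamma_\sigma/\pi_j$ give the coupling.

*Step 2: verifying (2).* Let $\nu$ be one of these conditional laws, and consider a pair with data $\mathbf v,\alpha,\beta$. Define

$$\rho_+(\mathbf x)=\frac{\beta\,\gamma_\sigma(\mathbf x+20\mathbf v)}{\alpha\,\gamma_\sigma(\mathbf x)},\qquad\rho_-(\mathbf x)=\frac{\alpha\,\gamma_\sigma(\mathbf x-20\mathbf v)}{\beta\,\gamma_\sigma(\mathbf x)},$$

and put $A_+=\alpha\min\{1,\rho_+\}$ and $A_-=\beta\min\{1,\rho_-\}$. Then (4) holds and $A_++A_-\le2$. Also $\rho_+\rho_-=e^{-\delta^2}$, where $\delta=20\sqrt2/\sigma$.

Replacing $(\mathbf v,\alpha,\beta,\xi)$ by $(-\mathbf v,\beta,\alpha,-\xi)$ swaps $\rho_+$ and $\rho_-$. We may therefore assume that $M:=\exp\int\ln\rho_+\,d\nu\le1$. Write $\rho_+=Me^Z$, where $Z$ is affine, has mean zero under $\nu$, and has gradient of norm $\delta/\sigma$.

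The inequality of Brascamp and Lieb (1976) states, in this setting, that $\operatorname{Var}\langle\boldsymbol\theta,\mathbf x\rangle\le\sigma^2\|\boldsymbol\theta\|_2^2$ under any probability density equal to $\gamma_\sigma$ times a log-concave function. Applying it to all exponential tilts of $\nu$ gives $1\le\int e^{\lambda Z}d\nu\le e^{\lambda^2\delta^2/2}$. Hence $\int(e^Z-1)^2d\nu\le e^{2\delta^2}-1$. There is consequently an absolute constant $\sigma_0$ such that, for $\sigma\ge\sigma_0$,

$$\int|e^Z-1|\,d\nu\le\frac1{400},\qquad\int|e^{Z+\delta^2}-1|\,d\nu\le\frac1{400}.$$

Since $M\le1$, we have $(1-\rho_-)^+\le(\rho_+e^{\delta^2}-1)^+\le M|e^{Z+\delta^2}-1|$. Using $\beta\le7\alpha$, we obtain

$$0<2p=\int A_+\,d\nu+\beta\int(1-\rho_-)^+d\nu\le1.02\,\alpha M .$$

In particular, $p<9/10$. Moreover, $A_+\ge\alpha M\min\{1,e^Z\}$, so

$$\int\min\{20,A_+/p\}\,d\nu\ge\frac2{1.02}\Big(1-\frac1{400}\Big)>\frac74\ge\alpha .$$

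*Step 3: the finisher.* Fix a sequence $\sigma_0<\sigma_1<\cdots$ bounded by $2\sigma_0$. Initially $\mathbf w=0\preceq\gamma_{\sigma_0}$. Before request $t$, apply Step 1 with $\sigma'=\sigma_{t-1}$ and $\sigma=\sigma_t$. Perform the hidden update with $\mathcal H$ generated by $\mathbf w$, using Lemma 1 for every pair. By (5), the new state is a conditional mean of a vector with law $\gamma_{\sigma_t}$. Jensen's inequality shows that it is dominated by $\gamma_{\sigma_t}$, and hence by $\gamma_{2\sigma_0}$. □

**Proof of Proposition 3.** Fix $\sigma^2=1800$.

*Step 1: one pair of weight one.* Let $\mathbf w\preceq\gamma_\sigma$ have finite support, and consider a pair with data $\mathbf v,\alpha,\beta$. At a point $\mathbf z$, allow only the answer $-\beta$ if $\langle\mathbf z,\mathbf v\rangle\ge400$, only $\alpha$ if $\langle\mathbf z,\mathbf v\rangle\le-400$, and both otherwise. We claim that some randomized allowed answer $\xi$ satisfies $\mathbf w+\xi\mathbf v\preceq\gamma_\sigma$.

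For finitely supported vectors, it suffices to test domination on Lipschitz convex functions $f$. The randomized rules form a compact convex set, and $\mathbb Ef(\mathbf w+\xi\mathbf v)-\int f\,d\gamma_\sigma$ is continuous and affine in the rule, and linear in $f$. The minimax theorem (Fan 1953) lets us exchange the minimum over rules with the supremum over $f$. It thus suffices to show that

$$\mathbb E\min_{\xi\text{ allowed}}f(\mathbf w+\xi\mathbf v)\le\int f\,d\gamma_\sigma.\tag{9}$$

By adding $\varepsilon\|\mathbf z\|_2^2$ and letting $\varepsilon\downarrow0$, we may instead take $f$ to be strictly convex and coercive, with quadratic growth.

We use a functional variant of the transform of Banaszczyk (1998). Put $x=\langle\mathbf z,\mathbf v\rangle/2$ and $x^\pm=\max\{\pm x,0\}$. Let $f^*(\mathbf z)$ be the infimum of $\max\{f(\mathbf z+t_1\mathbf v),f(\mathbf z+t_2\mathbf v)\}$ subject to

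$$t_2-t_1\ge2,\qquad t_1\le\alpha-x^+/100,\qquad t_2\ge-\beta+x^-/100 .$$

The objective and constraints are jointly convex in $(\mathbf z,t_1,t_2)$, so $f^*$ is convex. Every feasible interval $[t_1,t_2]$ contains $\alpha$ or $-\beta$. It contains $-\beta$ if $x\ge200$, and $\alpha$ if $x\le-200$. The left side of (9) is therefore at most $\mathbb Ef^*(\mathbf w)\le\int f^*d\gamma_\sigma$.

It remains to prove $\int f^*d\gamma_\sigma\le\int f\,d\gamma_\sigma$. We do so on each line parallel to $\mathbf v$, on which $x$ has law $N(0,30^2)$. Regard $f$ as a function of $x$, and subtract a constant so that its minimum is $0$. Write $f=f_1+f_2$, where $f_1$ and $f_2$ are nonnegative and convex, $f_1$ vanishes to the right of the minimizer, and $f_2$ vanishes to its left. Choose $l$ with $f(l)=f(l+2)=:H$, and put

$$T_1(x)=x+\alpha-x^+/100,\qquad T_2(x)=x-\beta+x^-/100 .$$

The endpoints $x+t_1=\min\{l,T_1(x)\}$ and $x+t_2=\max\{l+2,T_2(x)\}$ are feasible. Hence

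$$f^*\le f_1\circ T_1+f_2\circ T_2+H\mathbf 1_N,\qquad N=\{T_1>l,\ T_2<l+2\}.\tag{10}$$

The set $N$ lies in $(l-\alpha,l+2+\beta)$, an interval of length $4$. Thus $\mathbb P(N)\le4/(30\sqrt{2\pi})<1/17$.

Let $f_2'$ be the right derivative. Convexity gives

$$f_2(x)-f_2(T_2(x))\ge f_2'(T_2(x))\,(\beta-x^-/100).$$

Both factors on the right are nondecreasing in $x$, so their covariance is nonnegative. The second has mean $\beta-0.3/\sqrt{2\pi}>1/8$. The first is nonnegative, and it is at least $H/2$ when $T_2(x)\ge l+2$. Therefore

$$\mathbb E[f_2-f_2\circ T_2]\ge\tfrac H{16}\,\mathbb P\{T_2\ge l+2\}.$$

By reflection, $\mathbb E[f_1-f_1\circ T_1]\ge\frac H{16}\mathbb P\{T_1\le l\}$. The two gains total at least $\frac H{16}(1-\mathbb P(N))\ge H\,\mathbb P(N)$. Together with (10), this proves (9).

*Step 2: blocks.* For each block, start a separate copy of $\mathbf w$ and apply Step 1 to the pairs of that block in turn, with unit weights. This determines all answers without using the hidden weights.

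For the analysis, apply the actual weighted steps one at a time, block by block. Every intermediate state is a fixed convex combination of $\mathbf w$ and states of the copies, so it is dominated by $\gamma_\sigma$. Because the pairs are disjoint, the gap $\langle\cdot,\mathbf v_e\rangle$ just before pair $e$ is processed is the same in the copy and in the actual state.

Over all requests, we obtain a sequence $\mathbf w^t=\mathbf w^{t-1}+a_t\xi_t\mathbf v_t$ with $\mathbf w^0=0$ and $\mathbf w^t\preceq\gamma_\sigma$. The $a_t$ and $\mathbf v_t$ are deterministic, and each $\xi_t$ is allowed at $\mathbf w^{t-1}$.

*Step 3: tails.* We use a set potential of the kind that underlies the analysis of greedy carpool rules. Fix an integer $q\ge9$. For $\Lambda\subseteq I$ with $|\Lambda|\le q$, put

$$\Psi_t(\Lambda)=\sum_{i\in\Lambda}w^t_i-210\,|\Lambda|\,(2q-|\Lambda|),\qquad\varphi(z)=(e^z-1)^+ .$$

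We show by induction on $t$ that

$$\mathbb E\varphi(\Psi_t(\Lambda))\le e^{-12q^3}.\tag{11}$$

The left side vanishes if $t=0$ or $\Lambda=\emptyset$. If $|\Lambda|=q$, take $\lambda=210q/\sigma^2\ge1$. Then $\varphi(z)\le e^{\lambda z}$, and domination bounds the left side by $\exp(\lambda^2\sigma^2q/2-210\lambda q^2)\le e^{-12q^3}$.

Now let $0<|\Lambda|<q$. The potential changes at step $t$ only if the pair has one member $i\in\Lambda$ and one member $j\notin\Lambda$. In that case, with $a=a_t$ and $z=\Psi_{t-1}(\Lambda)$, we claim that

$$\varphi(\Psi_t(\Lambda))\le\Big(1-\frac a5\Big)\varphi(z)+\frac a{10}\Big[\varphi(\Psi_{t-1}(\Lambda\setminus\{i\}))+\varphi(\Psi_{t-1}(\Lambda\cup\{j\}))\Big].\tag{12}$$

If $w_i^{t-1}-w_j^{t-1}\ge400$, the potential falls by at least $a/4$. Then (12) follows from $\varphi(z-a/4)\le e^{-a/4}\varphi(z)\le(1-a/5)\varphi(z)$.

Otherwise, the two potentials in the bracket have average $z+210-(w_i^{t-1}-w_j^{t-1})/2\ge z+10$. By Jensen's inequality, the right side of (12) is at least $\varphi(z+2a)$, while $\Psi_t(\Lambda)\le z+2a$. This proves (12). Its coefficients are deterministic and sum to $1$, so (11) follows.

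Taking $\Lambda=\{i\}$ gives $\mathbb P\{w_i^t\ge420q\}\le e^{-12q^3}$. The same argument applies to $-\mathbf w^t$, and integrating the tails yields $\mathbb E\exp(|w_i^t/C|^3)\le2$.

Finally, if $q>n$, no set has size $q$. The induction then gives $\mathbb E\varphi(\Psi_t(\Lambda))=0$, so $|w_i^t|\le420\max\{9,n+1\}$. □

**Proof of Proposition 6.** Let $G$ record the day's pairs of duties and the two people holding each pair, but not who holds which duty. For a pair $e=(i,j)$, let $a_e$ be the absolute difference of its end times. Let $s_e=1$ if $i$ leaves last, and $s_e=-1$ otherwise. The day's increment is

$$\boldsymbol\zeta+\sum_e\tfrac12a_es_e\mathbf v_e .$$

Here $\zeta_i$ is the mean end time of the pair containing $i$ (or of the single duty, if $i$ is unpaired) minus $\bar r_d$, and $\zeta_i=0$ off the roster. Given $G$ and the past, the signs are independent, and their means are $-\langle\mathbf W,\mathbf v_e\rangle/\tau$ clipped to $[-1,1]$.

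Define an auxiliary process $\tilde{\mathbf W}$ by the same rule, but add to each sign the difference between its unclipped and clipped means. The two processes can be coupled to agree until a coordinate exceeds $\tau/2$ in absolute value. We claim that, for every probability vector $\boldsymbol\theta$ and $|\lambda|\le1/3$,

$$\mathbb E\exp\big(\lambda\langle\boldsymbol\theta,\tilde{\mathbf W}(d)\rangle\big)\le\exp\big(5\tau\lambda^2\|\boldsymbol\theta\|_2^2\big).\tag{13}$$

We argue by induction on $d$, and may assume that $m_d\ge2$. Put

$$\mathbf A=\mathbf I-\frac1{2\tau}\sum_ea_e\mathbf v_e\mathbf v_e^{\mathsf T},\qquad Y=\sum_ea_e\langle\boldsymbol\theta,\mathbf v_e\rangle^2\le1 .$$

Then $\mathbf A\boldsymbol\theta$ is a probability vector, and $\|\mathbf A\boldsymbol\theta\|_2^2\le\|\boldsymbol\theta\|_2^2-Y/(2\tau)$. Condition on $G$, which is independent of the past. By Hoeffding's lemma, the centered signs contribute a factor of at most $e^{\lambda^2Y/8}$. Applying the induction hypothesis to $\mathbf A\boldsymbol\theta$ bounds the left side of (13) by

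$$\exp\big(5\tau\lambda^2\|\boldsymbol\theta\|_2^2\big)\cdot\mathbb E\exp\big(\lambda\langle\boldsymbol\theta,\boldsymbol\zeta\rangle-2\lambda^2Y\big).$$

Let $\Sigma_\theta$ and $\Sigma_r$ be the sums of squared deviations from the mean of $(\theta_i)_{i\in S_d}$ and of the end times, respectively. The variable $\langle\boldsymbol\theta,\boldsymbol\zeta\rangle$ is centered and bounded by $1$. It is a conditional expectation of a permutation statistic with variance $\Sigma_\theta\Sigma_r/(m_d-1)$. Since $a_e\ge a_e^2$, and people are assigned independently of the pairing of duties,

$$\mathbb EY\ge\Big\lfloor\frac{m_d}2\Big\rfloor\frac{2\Sigma_r}{m_d-1}\cdot\frac{2\Sigma_\theta}{m_d-1}\ge2\,\mathbb E\langle\boldsymbol\theta,\boldsymbol\zeta\rangle^2 .$$

Using $e^t\le1+t+t^2$ for $|t|\le1$, we get

$$\mathbb E\exp\big(\lambda\langle\boldsymbol\theta,\boldsymbol\zeta\rangle-2\lambda^2Y\big)\le1+\lambda^2(-2+1+8\lambda^2)\,\mathbb EY\le1,$$

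which proves (13).

It follows that $\mathbb E\tilde W_i(d)^2\le10\tau$, and that $\mathbb P\{|\tilde W_i(d)|>x\}\le2e^{-x^2/(20\tau)}$ for $0\le x\le\tau/2$. The two processes therefore separate within $D$ days with probability at most $2nDe^{-\tau/80}\le\eta/(4D)$. This gives $\mathbb E|W_i(d)|\le\sqrt{10\tau}+1$. It also bounds the expected number of exchanges on day $d$ by $\frac{m_d}2\big(\sqrt{10/\tau}+\eta\big)\le\eta m_d$.

Finally, take $x=\sqrt{20\tau\ln(8nD)}\le\tau/2$. With probability at least $3/4$, the processes agree and all coordinates stay within $x$. Since $\tau\le C(\eta^{-2}+\ln(nD))$, the stated bounds follow. □
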